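# A cutting-plane projection method of nearly optimal complexity for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study pseudomonotone equilibrium problems on a compact convex set $C\subset\mathbb R^d$, with a bifunction that is convex and subdifferentiable in its second argument. We give a projection method that uses $O(d\log^2(1/\varepsilon))$ subgradients. It returns a point whose primal and dual gaps are both bounded by the modulus of continuity of the bifunction at $\varepsilon\operatorname{diam}C$. No Lipschitz-type condition and no smoothness are required. At high accuracy the bound is optimal for deterministic methods up to one factor $\log(1/\varepsilon)$, since convex minimization already needs $\Omega(d\log(1/\varepsilon))$ subgradients. A variant runs in polynomially many arithmetic operations when $C$ has a separation oracle and a known inner radius. We also show that the full strength of pseudomonotonicity is needed. If it is assumed only with respect to the solution, as in the usual extragradient analysis, every deterministic first-order method needs $\Omega(d^2)$ calls to reach a primal gap polynomially small in $d$.

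**Keywords** Equilibrium problem · Pseudomonotone · Cutting-plane method · Oracle complexity · Dual gap · Variational inequality

**Mathematics Subject Classification (2020)** 90C33 · 65K15 · 90C60

## 1 Introduction

Let $C\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $D\ge\operatorname{diam}C$ be given. For $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the equilibrium problem [4, 15] is

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \tag{1}$$

Write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, relative to $C$. We use the following conditions.

**(A1)** $f$ is pseudomonotone on $C$: $f(x,y)\ge0$ implies $f(y,x)\le0$.

**(A2)** For every $x\in C$, the function $f(x,\cdot)$ is convex and $\partial_2f(x,x)\neq\emptyset$.

**(A3)** For some nondecreasing function $\omega$,
$$|f(x,y)-f(x',y')|\le\omega\big(\max\{\|x-x'\|,\|y-y'\|\}\big).$$

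Every continuous $f$ satisfies (A3) with $\omega(0+)=0$. Our method does not need to know $\omega$. The accuracy of a point is measured by the primal and dual gaps

$$g_p(x)=\sup_{q\in C}\,[-f(x,q)],\qquad g_d(x)=\sup_{q\in C}f(q,x).$$

For continuous $f$ satisfying (A1) and (A2), each gap vanishes exactly on the solution set [3].

The standard methods for (1) are of extragradient type [19, 21]. They rely on the Lipschitz-type condition

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2. \tag{2}$$

Anh, Thuong and Vinh [2] observe that the resulting stepsizes can be small and the computation slow. They design an inertial subgradient extragradient method whose stepsizes increase after finitely many iterations. They prove its weak convergence in Hilbert spaces and test it on a market model with nonsmooth costs.

Two features of that work lead to the present paper. First, the stepsizes increase but remain bounded, which rules out any uniform bound on the dual gap, even for $d=1$ (Example 5.1). Second, apart from the identity $f(x,x)=0$, the weak convergence proof uses (A1) only through its consequence

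$$f(y,x^*)\le0\quad\text{for all } y\in C\text{ and all solutions } x^*. \tag{3}$$

This is typical of the literature, and it suggests the following question.

> **Question.** *How many subgradients are needed to solve a nonsmooth pseudomonotone equilibrium problem? Is pseudomonotonicity worth more than (3)?*

For monotone problems, cutting-plane methods reach a small dual gap with a number of subgradients nearly linear in $d$. They do so by averaging the query points with the weights of an accuracy certificate; see Nemirovski, Onn and Rothblum [16]. This averaging uses monotonicity.

Beyond the monotone case, the results we know of concern variational inequalities with regular operators.

- Goffin, Marcotte and Zhu [9] give a non-asymptotic cutting-plane analysis under pseudo-cocoercivity, a strengthening of pseudomonotonicity.
- Dang and Lan [6] bound the primal gap under (3) for Lipschitz and Hölder operators, with complexity polynomial in $1/\varepsilon$.
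- Anagnostides, Farina, Sandholm and Zhang [1] reach a small primal gap in time polynomial in $d$ and $\log(1/\varepsilon)$, for Lipschitz operators with a Minty solution. They also show that averaging fails under that assumption, and that a small dual gap can require exponentially many evaluations.

None of these results bounds the dual gap of a general pseudomonotone problem or covers discontinuous subgradients.

We answer the first part of the question up to a logarithmic factor, and the second part affirmatively.

1. Under (A1)–(A3), $O(d\log^2(1/\varepsilon))$ subgradients suffice to make both gaps at most $\omega(\varepsilon D)$ (Theorem 3.2). The implied constant is absolute. The underlying Theorem 3.1 holds for every pseudomonotone multivalued operator, with no continuity or boundedness assumption.
2. If $C$ has a separation oracle and a known inner radius $r$, the same accuracy is reached in polynomially many arithmetic operations, with $O(d\log(1/\varepsilon)\log(dD/(r\varepsilon)))$ subgradients (Theorem 3.3).
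3. If (A1) is weakened to (3), deterministic first-order methods need $\Omega(d^2)$ calls to reach a primal gap polynomially small in $d$ (Theorem 4.1). This holds even when the solution is unique and (2) is satisfied. Under (A1), $O(d\log^2 d)$ calls suffice at the same accuracy.

The method collects cuts in a ball around the current point, projects that point onto their intersection, discards the cuts and shrinks the ball by a fixed factor. Projecting with the help of nearby subgradients is an idea from Konnov's combined relaxation methods [13]. The inner loop is the centre-of-gravity method [14], and the shrinking of an enclosing ball resembles geometric descent [5].

The new ingredient is the reason why the radius may shrink at every iteration. The ball may lose all solutions of (1), but Lemma 3.2 shows that it still contains an approximate solution. The proof applies pseudomonotonicity at points that the method never visits.

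Section 2 contains the preliminaries. Section 3 presents and analyses the method. Section 4 gives the lower bounds, and Section 5 treats variational inequalities. The results are theoretical: the constants are large and have not been optimized, and we report no experiments.

## 2 Preliminaries

We write $B(x,R)$ for the closed Euclidean ball and $\Pi_P$ for the metric projection onto a nonempty closed convex set $P$. Recall that

$$\|w-\Pi_Px\|^2\le\|w-x\|^2-\|\Pi_Px-x\|^2\quad\forall w\in P. \tag{4}$$

**Definition 2.1** (cf. [12]) A map $F:C\rightrightarrows\mathbb R^d$ with nonempty values is *pseudomonotone* if, for all $x,y\in C$, $\xi\in F(x)$ and $\zeta\in F(y)$,

$$\langle\xi,y-x\rangle\ge0\ \Longrightarrow\ \langle\zeta,x-y\rangle\le0.$$

We will mostly use the contrapositive:

$$\langle\zeta,x-y\rangle>0\ \Longrightarrow\ \langle\xi,y-x\rangle<0. \tag{5}$$

**Remark 2.1** Under (A1) and (A2), the map $F(x)=\partial_2f(x,x)$ is pseudomonotone. Indeed, $\langle\xi,y-x\rangle\ge0$ gives $f(x,y)\ge0$, and then $\langle\zeta,x-y\rangle\le f(y,x)\le0$.

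For the rest of this section and in Section 3, $F$ is a pseudomonotone map on $C$. An *oracle call* at $y\in C$ returns an arbitrary element of $F(y)$.

**Definition 2.2** Let $S,Q\subset C$.

(1) A point $w\in S$ is a *Minty point* of $S$ if $\langle\xi,w-y\rangle\le0$ for all $y\in S$ and $\xi\in F(y)$.

(2) $Q$ *dominates* $S$ if $\langle\xi,z-y\rangle<0$ for all $z\in Q$, $y\in S$ and $\xi\in F(y)$.

(3) A *copy of $C$ of ratio* $\sigma\in(0,1)$ is a set $(1-\sigma)q+\sigma C$ with $q\in C$.

If $Q$ is a copy of ratio $\sigma$, $w\in C$ and $\mu\in(0,1]$, then $(1-\mu)w+\mu Q$ is a copy of ratio $\mu\sigma$.

**Definition 2.3** A point $\bar x\in C$ is an *$\varepsilon$-solution* if for every $q\in C$ there are

$$y\in C\cap B(\bar x,\varepsilon D),\qquad z\in(1-\varepsilon)q+\varepsilon C,\qquad \xi\in F(y)$$

with $\langle\xi,z-y\rangle\ge0$. Equivalently, no copy of $C$ of ratio $\varepsilon$ dominates $C\cap B(\bar x,\varepsilon D)$.

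The next lemma is known [7]. We include its short proof.

**Lemma 2.1** *Every nonempty compact convex set $S\subset C$ has a Minty point.*

*Proof* For $y\in S$ let $M(y)=\{w\in S:\langle\xi,w-y\rangle\le0\ \forall\xi\in F(y)\}$. These sets are compact. Suppose that a convex combination $w=\sum_i\lambda_iy_i$ lies in none of the sets $M(y_i)$, and take $\zeta\in F(w)$. By (5), $\langle\zeta,y_i-w\rangle<0$ for every $i$. Summing with weights $\lambda_i$ gives $0<0$.

Hence $\operatorname{conv}\{y_i\}\subset\bigcup_iM(y_i)$ for every finite family. Fan's KKM lemma [8] now gives $\bigcap_{y\in S}M(y)\ne\emptyset$. □

**Lemma 2.2** (Grünbaum [11]) *A closed half-space whose boundary passes through the centroid of a convex body contains between $1/e$ and $1-1/e$ of its volume.*

The last lemma is Vaidya's theorem on convex feasibility, stated for an oracle that always returns a cut.

**Lemma 2.3** (Vaidya [20]) *Given a ball $B(x,R)$ and $\varrho\in(0,R)$, there is a deterministic procedure that proposes points $y^i$ and receives nonzero vectors $e^i$, with the following properties. It stops after $O(d\log(2dR/\varrho))$ rounds. It uses a number of arithmetic operations polynomial in $d$ and $\log(2R/\varrho)$. At the end, the set $\{z\in B(x,R):\langle e^i,z-y^i\rangle\le0\ \forall i\}$ contains no ball of radius $\varrho$.*

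## 3 Algorithm and its convergence

**Algorithm 3.1** (Cutting-plane projection method with shrinking radius)

**Step 0.** Choose $x^0\in C$ and $\varepsilon\in(0,1/2]$. Put $\gamma=0.97$ and

$$K=\left\lceil\frac{\ln(1/\varepsilon)}{\ln(1/\gamma)}\right\rceil,\qquad \sigma=\frac{\varepsilon^2}{2}\,20000^{-K},\qquad N=\left\lceil3d\ln\frac{20}{\sigma}\right\rceil,\qquad R_k=\gamma^{k-1}D.$$

Set $k=0$.

**Step 1.** Let $G_0=T_k:=C\cap B(x^k,R_k/2)$. For $i=1,\dots,N$, let $y^i$ be the centroid of $G_{i-1}$ and obtain $\xi^i\in F(y^i)$. If $\xi^i=0$, return $\bar x=y^i$. Otherwise put

$$G_i=\{z\in G_{i-1}:\langle\xi^i,z-y^i\rangle\le0\}.$$

**Step 2.** Compute

$$P_k=\{z\in C:\langle\xi^i,z-y^i\rangle\le0,\ i=1,\dots,N\},\qquad x^{k+1}=\Pi_{P_k}x^k.$$

If $k+1=K$, return $\bar x=x^K$. Otherwise increase $k$ by one and go to Step 1.

The method is well defined. The set $T_k$ is a convex body because $x^k\in C$, and each $G_i$ is one by Lemma 2.2. The set $P_k$ is nonempty because it contains every Minty point of $C$.

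Only the directions of the vectors $\xi^i$ are used, so there is no stepsize to select. If the method stops in Step 1, then $0\in F(\bar x)$ and $\bar x$ is an $\varepsilon$-solution. We assume from now on that this does not happen.

The analysis uses two further sets,

$$U_k=C\cap B(x^k,\gamma R_k),\qquad S_k=C\cap B(x^k,R_k).$$

Thus $T_k\subset U_k\subset S_k$ and $U_0=C$. The radius of the ball defining $U_{k+1}$ is $\gamma^2R_k=0.9409R_k$.

**Lemma 3.1** *For each $k<K$, at least one of the following holds.*

(a) *$T_k\subset U_{k+1}$, and no copy of $C$ of ratio at least $\sigma$ that lies in $B(x^{k+1},2R_{k+1})$ dominates $T_k$.*

(b) *Every Minty point $w$ of $S_k$ satisfies $\|w-x^{k+1}\|\le0.92R_k$.*

*Proof* Suppose first that $\|x^{k+1}-x^k\|>0.4R_k$. All the query points lie in $S_k$, so a Minty point $w$ of $S_k$ belongs to $P_k$. By (4),

$$\|w-x^{k+1}\|^2\le R_k^2-0.16R_k^2\le(0.92R_k)^2.$$

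This is (b).

Now suppose that $\|x^{k+1}-x^k\|\le0.4R_k$. Then $T_k\subset B(x^{k+1},0.9R_k)$, so $T_k\subset U_{k+1}$. Assume that a copy $Q\subset B(x^{k+1},2R_{k+1})$ of ratio at least $\sigma$ dominates $T_k$. Then $Q\subset P_k$, and by convexity

$$Q':=\tfrac{19}{20}x^{k+1}+\tfrac1{20}Q\subset P_k.$$

Moreover $Q'\subset B(x^{k+1},0.1R_k)\subset B(x^k,R_k/2)$. Hence $Q'\subset P_k\cap T_k=G_N$, and Lemma 2.2 gives

$$(\sigma/20)^d\operatorname{vol}C\le\operatorname{vol}Q'\le\operatorname{vol}G_N\le(1-1/e)^N\operatorname{vol}C.$$

This contradicts the choice of $N$, since $(1-1/e)^3<1/e$. So (a) holds. □

The next lemma is the heart of the proof. It says that domination near a Minty point of a convex set spreads to distant parts of that set, with a controlled loss.

**Lemma 3.2** *Let $w$ be a Minty point of a convex set $S\subset C$. Let $U,Q\subset C$ and $t,\rho\in(0,1)$. Suppose that*

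$$V:=(1-\rho)U+\rho Q\subset S$$

*and that $Q$ dominates $(1-t)w+tV$. Then $(1-\mu)w+\mu Q$ dominates $U$, where*

$$\mu=\frac{t\rho}{1-t+t\rho}.$$

*Proof* Fix $y\in U$ and $z\in Q$, and put

$$s=(1-t)w+t(1-\rho)y+t\rho z.$$

Then $s\in(1-t)w+tV\subset S$. Take $\zeta\in F(s)$. Since $w$ is a Minty point of $S$, we have $\langle\zeta,w-s\rangle\le0$. By domination, $\langle\zeta,z-s\rangle<0$. The definition of $s$ gives

$$(1-t)\langle\zeta,w-s\rangle+t(1-\rho)\langle\zeta,y-s\rangle+t\rho\langle\zeta,z-s\rangle=0.$$

Therefore $\langle\zeta,y-s\rangle>0$. By (5), $\langle\xi,s-y\rangle<0$ for every $\xi\in F(y)$. Finally,

$$s-y=(1-t+t\rho)\big[(1-\mu)w+\mu z-y\big],$$

which proves the claim. □

**Theorem 3.1** *Let $F$ be any pseudomonotone map on $C$. Algorithm 3.1 returns an $\varepsilon$-solution after at most $KN=O(d\log^2(1/\varepsilon))$ oracle calls. The implied constant is absolute.*

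*Proof* Both $K$ and $\ln(20/\sigma)$ are $O(\log(1/\varepsilon))$, which gives the number of calls. Note also that $\varepsilon/2\le\gamma^K\le\varepsilon$.

Put $\sigma_k=20000^k\sigma$, so that $\sigma_K=\varepsilon^2/2$. Consider the statement

$$(H_k):\quad\text{some copy of $C$ of ratio at least $\sigma_k$ lies in $B(x^k,2R_k)$ and dominates $U_k$.}$$

The statement $(H_0)$ is false. Indeed $U_0=C$, and a nonempty subset of $C$ cannot dominate $C$, as one sees by taking $y=z$ in Definition 2.2. It therefore suffices to prove the two claims below.

*Claim 1. If $x^K$ is not an $\varepsilon$-solution, then $(H_K)$ holds.*

In this case some copy $Q$ of ratio $\varepsilon$ dominates $U_K=C\cap B(x^K,\gamma^KD)$. Let $w$ be a Minty point of $U_K$, which exists by Lemma 2.1. Taking convex combinations of the defining inequalities, we see that

$$Q'=(1-\gamma^K)w+\gamma^KQ$$

also dominates $U_K$. Its ratio is $\gamma^K\varepsilon\ge\sigma_K$. It lies in $B(w,\gamma^KD)\subset B(x^K,2R_K)$. This proves Claim 1.

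*Claim 2. For $k<K$, $(H_{k+1})$ implies $(H_k)$.*

Let $Q$ be a copy as in $(H_{k+1})$. Alternative (a) of Lemma 3.1 is impossible, because $Q$ would dominate $T_k\subset U_{k+1}$ and $\sigma_{k+1}\ge\sigma$. So (b) holds. Let $w$ be a Minty point of $S_k$. Then

$$\|w-x^{k+1}\|\le0.92R_k,\qquad\|x^{k+1}-x^k\|\le1.92R_k,\qquad Q\subset B(x^k,4R_k).$$

We apply Lemma 3.2 with $S=S_k$, $U=U_k$, $t=1/100$ and $\rho=1/200$. Every $v\in V=(1-\rho)U_k+\rho Q$ lies in $C$ and satisfies

$$\|v-x^k\|\le(0.97+4\rho)R_k\le R_k.$$

Hence $V\subset S_k$. For such $v$ we have $\|v-w\|\le2R_k$, and so

$$\|(1-t)w+tv-x^{k+1}\|\le0.92R_k+2tR_k=0.94R_k\le\gamma R_{k+1}.$$

Thus $(1-t)w+tV\subset U_{k+1}$, and $Q$ dominates this set.

By Lemma 3.2, $Q'=(1-\mu)w+\mu Q$ dominates $U_k$, where $1/20000\le\mu\le1/3$. The ratio of $Q'$ is at least $\mu\sigma_{k+1}\ge\sigma_k$. Moreover,

$$Q'\subset B\big(x^k,(1-\mu)R_k+4\mu R_k\big)\subset B(x^k,2R_k).$$

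This is $(H_k)$, and the proof is complete. □

**Theorem 3.2** *Assume* (A1) *and* (A2), *and run Algorithm 3.1 with $F(x)=\partial_2f(x,x)$. It uses $O(d\log^2(1/\varepsilon))$ subgradients. For every $q\in C$ there are $y,z\in C$ with*

$$\|y-\bar x\|\le\varepsilon D,\qquad\|z-q\|\le\varepsilon D,\qquad f(z,y)\le0\le f(y,z).$$

*If* (A3) *also holds, then*

$$\max\{g_p(\bar x),\,g_d(\bar x)\}\le\omega(\varepsilon D).$$

*Proof* By Remark 2.1, Theorem 3.1 applies. Given $q$, take $y,z,\xi$ as in Definition 2.3. Then $f(y,z)\ge\langle\xi,z-y\rangle\ge0$, and (A1) gives $f(z,y)\le0$. By (A3),

$$f(\bar x,q)\ge f(y,z)-\omega(\varepsilon D)\ge-\omega(\varepsilon D),\qquad f(q,\bar x)\le f(z,y)+\omega(\varepsilon D)\le\omega(\varepsilon D).\qquad\square$$

**Remark 3.1** If $C$ has empty interior, one works in its affine hull. This also covers compact convex sets $C$ in a Hilbert space, through finite-dimensional approximation. Let $C'\subset C$ be a compact convex set of dimension $d$ such that every point of $C$ is within $\varepsilon D$ of $C'$. Run the method on $C'$. Under (A1)–(A3), both gaps on $C$ are then at most $\omega(2\varepsilon D)$. Here $d$ generally depends on $\varepsilon$.

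Exact centroids are expensive to compute, so we give a variant that avoids them. Assume that $C$ has a separation oracle and contains a ball of known radius $r$.

**Algorithm 3.2** (Polynomial variant)

**Step 0.** Initialize as in Algorithm 3.1, and put $\varrho=\sigma r/40$.

**Step 1.** Run the procedure of Lemma 2.3 on $B(x^k,R_k/2)$ with radius $\varrho$. At a point outside $T_k$, answer with a vector separating it from $T_k$. At a point $y^i\in T_k$, answer with $\xi^i\in F(y^i)$, and return $\bar x=y^i$ if $\xi^i=0$.

**Step 2.** Using only the answers obtained from $F$, let

$$\tilde P_k=\{z\in C:\langle\xi^i,z-y^i\rangle\le\varrho\|\xi^i\|\ \ \forall i\},\qquad p=\Pi_{\tilde P_k}x^k.$$

Find $x^{k+1}\in C$ with $\|x^{k+1}-p\|\le R_k/1000$. Stop or continue as in Algorithm 3.1.

**Theorem 3.3** *Algorithm 3.2 has the accuracy guarantees of Theorems 3.1 and 3.2, under the same assumptions on $F$ or $f$. It makes*

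$$O\Big(d\,\log\frac1\varepsilon\,\log\frac{dD}{r\varepsilon}\Big)$$

*calls to $F$. The numbers of arithmetic operations and of separation calls are polynomial in $d$ and $\log(D/(r\varepsilon))$.*

*Proof* For the accuracy it suffices to verify Lemma 3.1, since the proof of Theorem 3.1 uses nothing else about the iteration.

If $\|p-x^k\|>0.4R_k$, a Minty point $w$ of $S_k$ lies in $\tilde P_k$. By (4),

$$\|w-x^{k+1}\|\le(\sqrt{0.84}+0.001)R_k\le0.92R_k,$$

so (b) holds.

If $\|p-x^k\|\le0.4R_k$, then $T_k\subset B(x^{k+1},0.901R_k)$, so $T_k\subset U_{k+1}$. Suppose that a copy $Q\subset B(x^{k+1},2R_{k+1})$ of ratio at least $\sigma$ dominates $T_k$. Since $Q\subset B(p,2R_k)$, the set $\frac{19}{20}p+\frac1{20}Q$ lies in $T_k\cap\tilde P_k$. It contains a ball of radius $\sigma r/20=2\varrho$. The concentric ball of radius $\varrho$ lies in $T_k$ and satisfies all the exact cuts $\langle\xi^i,z-y^i\rangle\le0$. This contradicts Lemma 2.3, so (a) holds.

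Lemma 2.3 gives the cost of Step 1, because $\log(D/\varrho)=O(\log(D/(r\varepsilon)))$.

It remains to implement Step 2, which needs no calls to $F$. If $x^k\in\tilde P_k$, take $x^{k+1}=x^k$. Otherwise, let $w_0$ be a Minty point of $C$. Then $\tilde P_k$ contains $(1-\varrho/D)w_0+(\varrho/D)C$, and hence a ball of radius $\varrho r/D$. Put $\alpha=(R_k/(1000D))^2$. The set $Z=(1-\alpha)p+\alpha\tilde P_k$ contains a ball of radius $\alpha\varrho r/D$, and

$$\|z-x^k\|^2\le\|p-x^k\|^2+\alpha D^2\quad\forall z\in Z.$$

Run the procedure of Lemma 2.3 on $B(x^k,D)$ with that radius. Answer with a separating vector at points outside $\tilde P_k$, and with $y-x^k$ at points $y\in\tilde P_k$. Some $z\in Z$ must violate a cut, necessarily one of the second kind. The corresponding $y\in\tilde P_k$ satisfies $\|y-x^k\|<\|z-x^k\|$.

Let $x^{k+1}$ be the proposed point of $\tilde P_k$ nearest to $x^k$. By (4), $\|x^{k+1}-p\|^2\le\alpha D^2=(R_k/1000)^2$, as required. The cost is polynomial by Lemma 2.3. □

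## 4 Lower bounds

In this section a *first-order method* may submit any pair $(x,y)\in C\times C$. It receives $f(x,y)$ and an element of $\partial_2f(x,y)$. Our algorithms use only pairs with $x=y$ and ignore the values.

Minimizing convex functions $\varphi$ on $[-1,1]^d$ that are 1-Lipschitz in the maximum norm, to a small accuracy $\delta$, requires $\Omega(d\log(1/\delta))$ calls for deterministic methods [17], [18, Section 3.2]. The bifunction $f(x,y)=\varphi(y)-\varphi(x)$ satisfies (A1)–(A3) with $\omega(s)=2s$. Both of its gaps equal $\varphi(x)-\min\varphi$.

Take $D=2\sqrt d$ and $\delta=\omega(\varepsilon D)$. It follows that the guarantee of Theorem 3.2 requires $\Omega(d\log(1/\varepsilon))$ calls whenever $\varepsilon\le c/d$, for an absolute constant $c>0$. In this range Theorem 3.2 is therefore optimal up to one factor $\log(1/\varepsilon)$. We do not know whether that factor can be removed.

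We now show that no comparable upper bound follows from (3).

**Theorem 4.1** *Let $m\ge2$, $d=2m$ and $C=[0,1]^m\times[-1,1]^m$. For every deterministic first-order method that makes at most $m\lfloor m/2\rfloor$ calls, there are a bifunction $f$ and a choice of subgradients with the following properties.*

(i) *$f(x,x)=0$ and* (A2) *holds. Condition* (A3) *holds with $\omega(s)=1250m^4s$, and* (2) *holds on $C$ with $c_1=c_2=160m^4$.*

(ii) *Problem* (1) *has exactly one solution $x^*$, and $f(y,x^*)\le0$ for all $y\in C$.*

(iii) *The output $\bar x$ of the method satisfies $g_p(\bar x)\ge1/(7m)$.*

*Proof* Write $x=(b,u)$ with $b\in[0,1]^m$ and $u\in[-1,1]^m$, and put $h=1/(7m)$. The bifunction depends on a point $\beta\in[0,1]^m$ and on sign vectors $s^1,\dots,s^m\in\{-1,1\}^m$, which are chosen at the end. The idea is that the method must locate the coordinates of $\beta$ one at a time, and must solve a new problem in $u$ to locate each of them.

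*Construction.* Let $\chi$ equal $1$ on $[0,h]$ and $0$ on $[2h,\infty)$. Let $\psi$ equal $0$ on $[0,2h]$ and $1$ on $[3h,\infty)$. Both functions are continuous, and affine on the remaining interval. For $j=1,\dots,m$ define

$$\ell_j(x)=|b_j-\beta_j|,\qquad H_j(x)=\max_is^j_iu_i,\qquad\psi_j=\psi\circ\ell_j,\qquad\pi_j=\prod_{i\le j}\chi\circ\ell_i,$$

$$\lambda_j=1-\psi_j+\psi_jH_j^-/h,\qquad\text{where }H_j^-=\max\{-H_j,0\}.$$

Put $\pi_0=1$ and $H_0(x)=\|u\|_\infty$, and let

$$\begin{aligned}f(x,y)={}&\sum_{j=1}^m\pi_{j-1}(x)\Big\{\psi_j(x)\big[H_j(y)-H_j(x)\big]+\lambda_j(x)\big[\ell_j(y)-\ell_j(x)\big]\Big\}\\&+\pi_m(x)\big[H_0(y)-H_0(x)\big].\end{aligned}\tag{6}$$

*Proof of* (i). The bifunction has the form

$$f(x,y)=\sum_{i=1}^{2m+1}a_i(x)\,[\phi_i(y)-\phi_i(x)].$$

Each $\phi_i$ is convex and 1-Lipschitz on $\mathbb R^d$, with $|\phi_i|\le1$ on $C$. On $C$ we have $0\le a_i\le1/h$. The functions $\pi_j$ are $m/h$-Lipschitz and the functions $\lambda_j$ are $3/h^2$-Lipschitz. Hence each $a_i$ is $(m+3)/h^2$-Lipschitz.

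Put $\Gamma=(2m+1)(m+3)/h^2\le307m^4$. Then (A2) holds, and (A3) holds with $\omega(s)=4\Gamma s$. Moreover,

$$f(x,z)-f(x,y)-f(y,z)=\sum_i[a_i(x)-a_i(y)][\phi_i(z)-\phi_i(y)]\le\Gamma\|x-y\|\,\|y-z\|.$$

This gives (2) with $c_1=c_2=\Gamma/2$.

*Proof of* (ii). If $\psi_j(x)>0$, then $\ell_j(x)>2h$. Hence, at every point of $C$,

$$\lambda_j\ell_j\ge(1-\psi_j)\ell_j+\psi_jH_j^-. \tag{7}$$

Let $x^*=(\beta,0)$. The $j$-th brace in $f(x,x^*)$ equals $-\psi_j(x)H_j(x)-\lambda_j(x)\ell_j(x)$, which is nonpositive by (7). The last term is also nonpositive. So $f(x,x^*)\le0$ for all $x\in C$.

Next we show that

$$\max_j\ell_j(x)\ge h\ \Longrightarrow\ g_p(x)\ge h. \tag{8}$$

Let $j$ be the first index with $\ell_j(x)\ge h$. Then $\pi_{j-1}(x)=1$, and $\psi_i(x)=0$ for $i<j$. There are two cases.

- If $\ell_j(x)\le2h$, take $y=(\beta,u)$. All differences of the functions $H_i$ vanish, all other terms are nonpositive, and $\lambda_j(x)=1$. So $f(x,y)\le-h$.
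- If $\ell_j(x)>2h$, then $\pi_i(x)=0$ for $i\ge j$. Take $y=(\beta,-s^j)$, so that $H_j(y)=-1$. The terms with index below $j$ are nonpositive. By (7),
$$f(x,y)\le\psi_j(x)[-1-H_j(x)]-\lambda_j(x)\ell_j(x)\le-\psi_j(x)-2h(1-\psi_j(x))\le-h.$$

This proves (8). If instead $\ell_j(x)<h$ for all $j$, then $f(x,y)=\Phi(y)-\Phi(x)$, where $\Phi=H_0+\sum_j\ell_j$. Such a point $x$ solves (1) exactly when $x=x^*$. So $x^*$ is the unique solution.

*Proof of* (iii). Adding dummy calls if necessary, divide the calls into $m$ phases of $\lfloor m/2\rfloor$ calls each. When phase $j$ begins, $\beta_i$ and $s^i$ have been fixed for all $i<j$.

For each pair $(x,y)$ submitted in phase $j$, process $x$ and then $y$ as follows. Let $v$ be the $u$-part of the point. Among the indices whose sign $s_i^j$ is still free, choose one with the largest $|v_i|$, and fix its sign so that $s^j_iv_i=|v_i|$. At most $m$ signs are fixed during the phase, so this is always possible.

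However the remaining signs are fixed later, the value of $H_j$ at the processed point is nonnegative and is attained at an index already fixed. Thus the value and a subgradient of $H_j$ at that point are determined.

Answer the call with the value and a subgradient, at $y$, of the function

$$\big(\text{terms of (6) with index}<j\big)+\pi_{j-1}(x)\,[H_j(\cdot)-H_j(x)]. \tag{10}$$

This answer does not depend on $\beta_j,\dots,\beta_m$.

At the end of the phase, fix the remaining signs of $s^j$ arbitrarily. Then choose $\beta_j\in[0,1]$ so that $\ell_j(x)\ge3h$ for the first argument $x$ of every call in the phase. When $j=m$, require also $\ell_m(\bar x)\ge3h$; the output $\bar x$ is already determined by the answers. At most $m$ intervals of length $6h$ are excluded, and $6hm<1$, so such a $\beta_j$ exists.

For a call in phase $j$ we now have $\pi_i(x)=0$ for $i\ge j$, and $\psi_j(x)=1$. Since $H_j(x)\ge0$, we also have $\lambda_j(x)=0$. So (10) coincides with $f(x,\cdot)$, and every answer is valid for $f$. Finally, (8) gives $g_p(\bar x)\ge h$. □

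**Remark 4.1** For a pseudomonotone bifunction with the same modulus, Theorem 3.2 with $\varepsilon$ of order $m^{-11/2}$ makes both gaps smaller than $1/(7m)$ in $O(d\log^2d)$ calls. At this accuracy, (A1) therefore saves a factor of order at least $d/\log^2d$ over (3). Theorem 4.1 counts first-order calls. It does not apply to a model in which a whole auxiliary convex program is solved at unit cost.

## 5 Application to the variational inequality problem

Given $A:C\to\mathbb R^d$, consider the problem

$$\text{find } x^*\in C\text{ such that }\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.$$

This is (1) with $f(x,y)=\langle Ax,y-x\rangle$. The two gaps measure the error in the Stampacchia and Minty formulations, respectively.

**Corollary 5.1** *Let $A$ be pseudomonotone on $C$. Algorithm 3.1 uses only the direction of $A$ at $O(d\log^2(1/\varepsilon))$ points, and its output has the following properties.*

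(i) *If $\|Ax\|\le M$ and $\|Ax-Ay\|\le L\|x-y\|^\nu$ on $C$, with $\nu\in(0,1]$, then for every $q\in C$,*

$$\max\{\langle A\bar x,\bar x-q\rangle,\ \langle Aq,\bar x-q\rangle\}\le2MD\varepsilon+LD^{1+\nu}\varepsilon^\nu.$$

(ii) *Without any continuity or boundedness, let $E$ be the closed convex hull of the vectors $Ay/\|Ay\|$ for $y\in C\cap B(\bar x,\varepsilon D)$, with $0/0=0$. Then some $e\in E$ satisfies*

$$\langle e,q-\bar x\rangle\ge-2\varepsilon D\quad\forall q\in C.$$

*Proof* Part (i) is Theorem 3.2 with $\omega(s)=2Ms+LDs^\nu$.

For (ii), fix $q$ and take $y,z$ as in Definition 2.3. The vector $e=Ay/\|Ay\|$ satisfies

$$\langle e,q-\bar x\rangle\ge\langle e,z-y\rangle-2\varepsilon D\ge-2\varepsilon D.$$

The minimax theorem on $E\times C$ gives one $e$ that works for all $q$. □

Part (ii) is a stationarity condition of Goldstein type [10] for the normalized operator. We finish by showing that increasing but bounded stepsizes cannot give a guarantee like (i).

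**Example 5.1** Let $C=[0,1]$ and $Ax=\delta+\max\{1/2-x,0\}$, where $0<\delta\le1$. This operator is positive, hence pseudomonotone. It is 1-Lipschitz and bounded by $3/2$ on $C$, and the solution is $0$. For $x\ge3/4$, the choice $q=1/4$ gives $g_d(x)\ge1/8$, although $g_p(x)\le\delta$.

Start Algorithm 3.1 of [2] from $x^0=x^1=1$. Its inertial parameters are at most some $\theta<1$. Its stepsizes are at most a number $\bar\lambda$ that depends only on the parameters of the method. While the iterates stay above $1/2$,

$$|x^{k+1}-x^k|\le\theta|x^k-x^{k-1}|+\bar\lambda\delta,$$

so every step has length at most $\bar\lambda\delta/(1-\theta)$. The dual gap therefore stays at least $1/8$ for at least $\lfloor(1-\theta)/(4\bar\lambda\delta)\rfloor$ iterations, a number that is unbounded as $\delta\to0$. The method of Section 3 makes both gaps $O(\varepsilon)$ with $O(\log^2(1/\varepsilon))$ evaluations, uniformly in $\delta$.

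## References

1. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
2. Anh, P.K., Thuong, N.T., Vinh, N.T.: Convergence of subgradient extragradient methods with novel stepsizes for equilibrium problems in Hilbert spaces. Preprint
3. Bianchi, M., Schaible, S.: Generalized monotone bifunctions and equilibrium problems. J. Optim. Theory Appl. **90**, 31–43 (1996)
4. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–146 (1994)
5. Bubeck, S., Lee, Y.T., Singh, M.: A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187
6. Dang, C.D., Lan, G.: On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators. Comput. Optim. Appl. **60**, 277–310 (2015)
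7. Daniilidis, A., Hadjisavvas, N.: Characterization of nonsmooth semistrictly quasiconvex and strictly quasiconvex functions. J. Optim. Theory Appl. **102**, 525–536 (1999)
8. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
9. Goffin, J.-L., Marcotte, P., Zhu, D.: An analytic center cutting plane method for pseudomonotone variational inequalities. Oper. Res. Lett. **20**, 1–6 (1997)
10. Goldstein, A.A.: Optimization of Lipschitz continuous functions. Math. Program. **13**, 14–22 (1977)
11. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
12. Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)
13. Konnov, I.V.: Combined Relaxation Methods for Variational Inequalities. Springer, Berlin (2001)
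14. Levin, A.Yu.: On an algorithm for the minimization of convex functions. Soviet Math. Dokl. **6**, 286–290 (1965)
15. Muu, L.D., Oettli, W.: Convergence of an adaptive penalty scheme for finding constrained equilibria. Nonlinear Anal. **18**, 1159–1166 (1992)
16. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
17. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
18. Nesterov, Yu.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
19. Quoc, T.D., Muu, L.D., Hien, N.V.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
20. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
21. Yang, J., Liu, H.: The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space. Optim. Lett. **14**, 1803–1816 (2020)
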